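# Sharp Pretraining Thresholds for In-context Nonparametric Regression with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pretraining sequences empirical risk minimisation needs for in-context regression with deep linear-attention transformers. With $P$ parameters, $L=O(\log n)$ blocks, $n$ in-context examples and $\Gamma$ pretraining sequences, the answer is governed by $\rho=PL\log n/\Gamma$. When $\rho\le1$ and the approximation error is small compared with $\rho$, every empirical risk minimiser has excess risk of order $\rho$, whatever the task distribution. When $\rho\ge1$, the best simultaneous bound on optimisation error and excess risk is $e^{-\Theta(\rho)}$, down to the approximation error or a negative power of $n$. It follows that the requirement $\Gamma=\Omega(n^{2\alpha/(2\alpha+d)}\log^3n)$ of Ching et al. (2026) is sharp, including its three logarithms: no minimiser attains the minimax rate when $\log^2n\ll\Gamma\ll n^{2\alpha/(2\alpha+d)}\log^3n$. We also show that the covering number bound behind their sufficiency result is false, and prove that result by a different route.

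## 1 Introduction

A pretrained transformer can take a new regression data set as its prompt and predict the response at a query point with its weights held fixed (Garg et al., 2022; Hollmann et al., 2025). This form of in-context learning (ICL) involves two sample sizes: the number $n$ of examples in a prompt and the number $\Gamma$ of pretraining sequences.

The role of $n$ is well understood. For $\alpha$-Hölder functions of $d$ covariates, the minimax rate is $n^{-r}$, where
$$r:=\frac{2\alpha}{2\alpha+d}.$$
Ching et al. (2026) construct a transformer with $\Theta(\log n)$ parameters that attains this rate. Their main theorem states that an empirical risk minimiser does so too, provided that $\Gamma=\Omega(n^r\log^3n)$.

Does the estimator really need this many sequences? Minimax lower bounds cannot say, because a local polynomial estimator attains the rate without any pretraining. Moreover, counting parameters suggests that at most one of the three logarithms should be needed.

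As an example, suppose that every regression function is identically zero, so that the zero weights are optimal. A regular parametric model with $P$ parameters would have excess risk of order $P/\Gamma$. We show that the excess risk of a transformer with $L$ blocks is of order $PL\log n/\Gamma$. The network uses the random covariates in its prompt to fit the noise, and longer prompts allow it to fit more.

### 1.1 Related Work

Sufficient pretraining sizes for in-context nonparametric regression are given by Kim et al. (2024), Shen et al. (2025), Ching et al. (2026) and Anato et al. (2026). The lower bounds in this literature are information-theoretic and do not measure overfitting by the estimator. For linear regression with a single linear attention layer, Wu et al. (2024) bound the number of tasks needed, and Lu et al. (2025) derive exact asymptotics that exhibit double descent (Belkin et al., 2019). Cao et al. (2026) give upper bounds and minimax lower bounds for next-token prediction.

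The closest work on capacity is that of Yang et al. (2026). They show that hard-attention transformers have VC dimension of order $PL\log n$ when $P$ is at most polynomial in $n$. The idea that each layer can use the context to read $\log n$ bits from a weight is theirs. Their contexts are designed to list all bit patterns, so their lower bound concerns a worst-case input distribution. Our prompts are i.i.d. and have no positional encoding, and we bound the risk of every minimiser under every task distribution.

Lower bounds for least squares over convex classes are studied by Chatterjee (2014) and Kur and Rakhlin (2021). Ghosh and Belkin (2023) quantify the cost of fitting below the noise level for linear predictors. Transformer classes are not convex, and deep networks can memorise many isolated points (Vardi et al., 2022). A large capacity therefore does not by itself force a large risk.

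### 1.2 Contribution

Theorem 3.1 gives matching upper and lower bounds for all sufficiently large widths and for all depths between a constant and $O(\log n)$. Theorem 3.2 specialises it to the architecture of Ching et al. (2026). The table summarises the result for transformers whose empirical risk is within $n^{-r}$ of the minimum, which is the tolerance allowed in that paper.

| Pretraining sequences | Mean squared estimation error |
|---|---|
| $\Gamma\le c\log^2n$ | $O(n^{-r})$ for some such transformer |
| $\log^2n\ll\Gamma\le\log^3n$ | at least $e^{-O(\log^3n/\Gamma)}$ for all of them |
| $\log^3n\le\Gamma\le c\,n^r\log^3n$ | $\Theta(\log^3n/\Gamma)$ for all of them |
| $\Gamma=\Omega(n^r\log^3n)$ | $O(n^{-r})$ for all of them |

The last row is the claim of Ching et al. (2026). Their proof bounds the supremum-norm entropy of the class by $O(\log^3n)$, whereas Proposition 3.3 shows that this entropy is at least a power of $n$. Our upper bound recovers their theorem.

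### 1.3 Overview

Section 2 describes the model and Section 3 states the results. Section 4 explains the main ideas, and the appendices contain complete proofs.

### 1.4 Notation

We write $[n]:=\{1,\dots,n\}$, $x\wedge y:=\min(x,y)$, $x\vee y:=\max(x,y)$, $x_+:=x\vee0$ and $\mathrm{clip}(x):=(-M)\vee x\wedge M$. The relation $a_n\ll b_n$ means that $a_n/b_n\to0$. The Hölder ball $\mathcal H(d,\alpha,M)$ consists of the functions $g:[0,1]^d\to[-M,M]$ whose partial derivatives of order $\underline\alpha:=\lceil\alpha\rceil-1$ exist and satisfy $|\partial_\nu g(x)-\partial_\nu g(x')|\le M\|x-x'\|_2^{\alpha-\underline\alpha}$.

## 2 Problem Set-up

The model and the transformer class are those of Ching et al. (2026).

### 2.1 Data Generating Mechanism

Let $(X,\varepsilon)\sim P_{X,\varepsilon}$ take values in $[0,1]^d\times[-1,1]$. We assume that $X$ has a density with values in $[c_X,C_X]\subset(0,\infty)$, that $\mathbb E(\varepsilon\mid X)=0$, and that $\sigma^2:=\mathbb E(\varepsilon^2)>0$. Let $P_{\mathcal H}$ be any distribution on $\mathcal H(d,\alpha,M)$.

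To generate a sequence, draw $m\sim P_{\mathcal H}$. Independently draw $n+1$ i.i.d. pairs $(X_i,\varepsilon_i)\sim P_{X,\varepsilon}$, and put $Y_i:=m(X_i)+\varepsilon_i$. The *prompt* is $U:=\bigl((X_i,Y_i)_{i\in[n]},X_{n+1}\bigr)$ and the *label* is $Y:=Y_{n+1}$. The pretraining data are $\Gamma$ independent copies $(U^{(\gamma)},Y^{(\gamma)})$ of $(U,Y)$.

### 2.2 Empirical and Population Risk

Define
$$R(f):=\mathbb E\{Y-f(U)\}^2,\qquad \hat R_\Gamma(f):=\frac1\Gamma\sum_{\gamma=1}^\Gamma\{Y^{(\gamma)}-f(U^{(\gamma)})\}^2.$$
The Bayes predictor $f_0(U):=\mathbb E(Y\mid U)$ satisfies $|f_0|\le M$ and $R(f_0)\ge\sigma^2$. The *excess risk* is
$$\mathcal E(f):=R(f)-R(f_0)=\mathbb E\{f(U)-f_0(U)\}^2.$$
It is a lower bound for the mean squared estimation error $R(f)-\sigma^2$.

### 2.3 Transformer Class

Let $d_{\rm e}\ge d+2$. A prompt is embedded as a matrix $\mathbf Z\in\mathbb R^{(n+1)\times d_{\rm e}}$ with rows $(X_i^\top,Y_i,0,\dots,0)$ for $i\in[n]$ and last row $(X_{n+1}^\top,0,\dots,0,1)$. A block first applies the linear attention layer
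$$\mathbf Z\mapsto\mathbf Z+\mathbf Z\mathbf Q(\mathbf Z\mathbf K)^\top\mathbf Z\mathbf V,\qquad \mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{d_{\rm e}\times d_{\rm e}}.$$
It then applies to each row the feed-forward layer $z\mapsto z+\mathbf W_2(\mathbf W_1z+b_1)_++b_2$, which has $d_{\rm ffn}$ hidden units. After $L$ blocks, the prediction is $\mathrm{clip}(\mathbf Z_{n+1,d+1})$.

Let $\mathcal F=\mathcal F(d_{\rm e},d_{\rm ffn},L,B,M)$ be the class of these predictors with all parameters in $[-B,B]$. The number of parameters is
$$P:=L(3d_{\rm e}^2+2d_{\rm e}d_{\rm ffn}+d_{\rm e}+d_{\rm ffn}).$$

### 2.4 Optimisation and Approximation Errors

The *optimisation error* of $f\in\mathcal F$ is
$$\Delta(f):=\hat R_\Gamma(f)-\min_{f'\in\mathcal F}\hat R_\Gamma(f').$$
An empirical risk minimiser $\hat f_\Gamma$ has $\Delta(\hat f_\Gamma)=0$.

Let $\mathcal F'\subseteq\mathcal F$ consist of the transformers with $\lfloor L/2\rfloor$ blocks that return the first and last columns of their input unchanged. The condition on columns can always be met with two extra columns and one extra block, by working on copies. The *approximation error* is
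$$\mathcal A:=\min_{f\in\mathcal F'}\mathcal E(f),$$
and $f^\star$ denotes a minimiser. Both minima exist by compactness.

### 2.5 Approximation of Local Polynomial Estimators

**Theorem 2.1** (Ching et al., 2026, Theorems 2.5 and 3.1). *Let $p:=\lceil\alpha\rceil$, $D:=\binom{d+p}{p}$ and*
$$d_{\rm e}=2d+2D+5,\quad d_{\rm ffn}=6(D+1)(14+p),\quad L=\lceil C_0\log(en)\rceil,\quad B=C_0n^2.\tag{1}$$
*If $C_0$ is large enough in terms of $d,\alpha,M,c_X,C_X$, then some $f_{\rm TF}\in\mathcal F'$ satisfies $R(f_{\rm TF})-\sigma^2=O(n^{-r})$.*

We have enlarged their constant so that the construction fits in half of the blocks. The matrices displayed in their Appendix B.2 show that it preserves the first and last columns. This result does not use their covering number bound.

## 3 Main Results

Fix $A\ge1$. With $L_0$ a sufficiently large universal constant, we consider architectures and sample sizes satisfying
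$$d_{\rm e}\ge11,\quad d_{\rm ffn}\ge4d_{\rm e},\quad L_0\le L\le A\log n,\quad B\ge(n\vee P)^2,\quad P\vee\Gamma\le n^A.\tag{2}$$
Put
$$V:=PL\log n,\qquad\rho:=V/\Gamma.$$

**Theorem 3.1.** *There exist $c,C>0$, depending only on $A,M,\sigma,c_X,C_X$, such that the following hold under (2), for all $n\ge C$ and every $P_{\mathcal H}$.*

*(a) With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies*
$$\mathcal E(f)\le2\Delta(f)+4\mathcal A+C\rho.$$

*(b) Suppose that $\Gamma\ge CPL$ and $\mathcal A\le c(1\wedge\rho)$. With probability at least $1-Ce^{-c(V\wedge\Gamma)}$, every $f\in\mathcal F$ with $\Delta(f)\le c(1\wedge\rho)$ satisfies*
$$\mathcal E(f)\ge c\rho e^{-C\rho}.$$

*(c) With probability at least $1-C/n$, some $f\in\mathcal F$ satisfies*
$$\Delta(f)\le C\rho e^{-c\rho}+\frac Cn\qquad\text{and}\qquad\mathcal E(f)\le4\mathcal A+C\rho e^{-c\rho}+\frac Cn.$$

When $\rho\le1$, parts (a) and (b) show that the excess risk of every empirical risk minimiser is of order $\rho$. Parts (b) and (c) show that the best simultaneous bound on $\Delta(f)$ and $\mathcal E(f)$ follows the curve $\rho e^{-\Theta(\rho)}$, apart from the terms $\mathcal A$ and $1/n$. As $\Gamma$ increases, this curve rises to a peak at $\Gamma=\Theta(PL\log n)$ and then falls.

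In the example from the introduction, $\mathcal A=0$. Fix the architecture and a large $\Gamma$, and let $n$ increase from $\Gamma$ to $e^{\Gamma/(PL)}$. The excess risk of $\hat f_\Gamma$ then grows like $\log n/\Gamma$ until it is of constant order. Thus longer prompts can make the pretrained transformer worse.

The next theorem answers the question posed in the introduction. We call $f\in\mathcal F$ a *near-minimiser* if $\Delta(f)\le n^{-r}$.

**Theorem 3.2.** *Take the architecture (1), with $C_0$ any sufficiently large constant, and let $n\to\infty$. There exist $c,C>0$ such that the following hold for every $P_{\mathcal H}$.*

*(a) If $\log^3n\le\Gamma\le c\,n^r\log^3n$, then with probability tending to one, every near-minimiser satisfies*
$$c\,\frac{\log^3n}{\Gamma}\le R(f)-\sigma^2\le C\,\frac{\log^3n}{\Gamma}.$$

*(b) If $\log^2n\ll\Gamma\ll n^r\log^3n$, then the minimum of $n^r\{R(f)-\sigma^2\}$ over near-minimisers tends to infinity in probability.*

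*(c) If $\Gamma=\Omega(n^r\log^3n)$, then with probability tending to one, every near-minimiser satisfies $R(f)-\sigma^2=O(n^{-r})$. Moreover, $\mathbb E\{R(\hat f_\Gamma)\}-\sigma^2=O(n^{-r})$.*

*(d) If $\Gamma\le c\log^2n$, then with probability tending to one, some near-minimiser satisfies $R(f)-\sigma^2=O(n^{-r})$.*

The three logarithms come from the number of parameters, the depth and the context length respectively.

The lower bounds apply to the output of any training algorithm. In the range of part (b), a trained transformer can attain the minimax rate only if its empirical risk stays at least $c(1\wedge\rho)$ above the minimum. They do rely on real-valued weights, as does the definition of $\mathcal F$. If each weight takes only $2^k$ values, then a counting argument gives the upper bound with $Pk$ in place of $V$.

Finally, we explain why Theorem 3.2(c) needs a new proof. Write $N(\mathcal F,\delta,\|\cdot\|_\infty)$ for the $\delta$-covering number in the supremum norm.

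**Proposition 3.3.** *Under (2), if $B\ge M$, then $\log N(\mathcal F,M/3,\|\cdot\|_\infty)\ge3^{L-2}\log2$.*

For the architecture (1), this is a power of $n$, which contradicts Lemma C.4 of Ching et al. (2026). The difficulty arises in their Lemma C.3. Its proof uses the same bound on the entries of $\mathbf Z$ in every block, although one attention layer can cube them.

## 4 Proof Sketches

For the upper bound, we cover $\mathcal F$ only on finitely many prompts. There its outputs are piecewise polynomial in the weights, and counting sign patterns gives entropy $O(V)$.

The other two parts of Theorem 3.1 use the context as a random hash function of a stored weight $\theta$. In a bounded number of blocks, a transformer can compute a sum of sawtooth functions centred at the covariates. This map stretches small differences in $\theta$ by a power of $n$. After $\Theta(L)$ repetitions, $n^{\Theta(L)}$ values of $\theta$ give outputs that are nearly pairwise independent. The query selects one of $\Theta(P)$ stored values. We obtain $e^{\Omega(V)}$ perturbations of $f^\star$ that are well separated under the actual distribution of the prompts.

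By Sudakov minoration, one of these perturbations has empirical risk below that of the Bayes predictor by an amount $t$ of order $1\wedge\rho$. Every minimiser must do at least as well. It could conceivably do so through narrow spikes that have little effect on its population risk. However, a fixed function with excess risk $\eta$ gains $t$ with probability at most about $\exp\{-c\Gamma t\log(t/\eta)\}$. We make this bound uniform over $\mathcal F$ without losing the logarithm. It follows that $\Gamma t\log(t/\eta)=O(V)$, which is part (b).

For part (c), we make the hash output zero on most prompts. When $\rho$ is large, some stored value still reproduces all the labels assigned to it, while being non-zero on a fresh prompt with probability only $e^{-c\rho}$.

## 5 Summary

For least squares pretraining on i.i.d. prompts, the effective dimension of a linear-attention transformer is $PL\log n$. Consequently, the threshold $n^{2\alpha/(2\alpha+d)}\log^3n$ is a property of the estimator of Ching et al. (2026), and no sharper analysis can lower it.

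Several questions remain. For $L\gg\log n$, our entropy bound is $O(PL^2)$, and we do not know whether this is attained. We have not matched the constants in the exponent of $\rho e^{-\Theta(\rho)}$. It would also be useful to know how much of this capacity gradient-based training uses.

## Appendix A: Auxiliary Results

Unless stated otherwise, we assume (2) and take $n$ sufficiently large. Constants depend only on $A,M,\sigma,c_X,C_X$, and unnumbered constants may change between occurrences. We write $T_i$ for the first coordinate of $X_i$. Its density $f_T$ takes values in $[c_X,C_X]$.

Let $\mathcal N(N,\delta)$ be the least integer with the following property: given any $N$ prompts, $\mathcal F$ can be split into at most this many classes, so that members of the same class differ by at most $\delta$ at each of these prompts.

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use four known results.

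**(F1)** (Warren, 1968; Goldberg and Jerrum, 1995.) A family of $s$ real polynomials of degree at most $k\ge1$ in $P$ variables has at most $(8eks)^P$ sign vectors in $\{-1,0,1\}^s$.

**(F2)** (Talagrand, 2021, Section 6.4.) Suppose that $v_1,\dots,v_N\in\mathbb R^\Gamma$ satisfy $\|v_j\|_\infty\le b$ and $\|v_j-v_k\|_2\ge a$ for $j\ne k$. If $\zeta$ is uniform on $\{-1,1\}^\Gamma$, then
$$\mathbb E\max_j\zeta^\top v_j\ge c\min\{a\sqrt{\log N},\,a^2/b\}$$
for a universal $c>0$.

**(F3)** (Györfi et al., 2002, Theorem 11.4.) There exists $c>0$, depending only on $M$, such that for all $s>0$,
$$\mathbb P\Bigl(\exists f\in\mathcal F:\ \mathcal E(f)\ge2\{\hat R_\Gamma(f)-\hat R_\Gamma(f_0)\}+s\Bigr)\le14\,\mathcal N(\Gamma,cs)\,e^{-c\Gamma s}.$$

**(F4)** (Dümbgen et al., 2021.) For $\pi\in(0,1)$, the $\mathrm{Bin}(n,\pi)$ mass function is at most $(1-\pi)^{-1}$ times the $\mathrm{Poisson}(n\pi)$ mass function.

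In the *Poisson model*, we replace $\{T_1,\dots,T_n\}$ by a Poisson process with intensity $nf_T$. Suppose that $\mathbb P(T_1\in S)=\pi<1$. Given their number, the points in $S$ have the same law in both models. By (F4), an event determined by these points has probability at most $(1-\pi)^{-1}$ times its probability in the Poisson model. In particular, the two laws are within total variation distance $\pi$.

## Appendix B: Transformer Constructions

### B.1 Registers and Look-up Tables

We call the columns of $\mathbf Z$ *registers*. A register is *shared* if all its entries are equal. Either layer of a block becomes the identity when its weights are zero. We use two operations.

- A feed-forward layer can erase a register with two hidden units, since $z=z_+-(-z)_+$. It can therefore overwrite a register with a continuous piecewise linear function, having a few kinks, of any affine combination of registers.
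- An attention layer with rank-one $\mathbf Q,\mathbf K,\mathbf V$ can add $a_i\sum_{j=1}^{n+1}b_jc_j$ to entry $i$ of a register, where $a,b,c$ are linear combinations of registers.

Both of our constructions begin with the blocks of $f^\star$. We then keep the first column $(T_i)$, the output column $d+1$ and the last column, which flags the query. We erase the other registers and set one of them to $1$. Taking $b$ above to be the flag, or one minus the flag, lets us broadcast the query's entry of a register, multiply by a shared register, or sum a register over the context.

Of the remaining registers, four are *working* registers and the other $d_{\rm e}-8\ge3$ are *scratch* registers, which we erase before use. Put
$$\ell:=\lfloor L/L_0\rfloor,\quad w:=\lfloor(d_{\rm e}-9)/2\rfloor,\quad w':=\lfloor d_{\rm ffn}/2\rfloor-1,\quad J:=\ell ww',\quad\kappa:=2/B^2.$$
Then $\ell\ge cL$ and $cP\le J\le P$. Each construction uses at most a universal constant times $\ell$ further blocks, so it fits in $\mathcal F$ when $L_0$ is large enough.

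The first lemma is a two-level look-up of the kind used by Yun et al. (2019).

**Lemma B.1.** *Let $0=t_0\le\dots\le t_J=1$ and $v_1,\dots,v_J\in[0,1]$, and put $I_j:=[t_{j-1}+\kappa,t_j]$. In $O(\ell)$ blocks, a transformer can fill one working register with a shared value that equals $v_j$ whenever $T_{n+1}\in I_j$. Only that register and the scratch registers are altered.*

*Proof.* For $z,t\in[0,1]$, define
$$S(z,t):=\min\{z,(T-t)_+/\kappa\}=B\{B(T-t)/2\}_+-B\{B(T-t)/2-z/B\}_+,$$
where $T$ is the row's first entry. This needs two hidden units with weights at most $B$, whether $z$ and $t$ are constants or registers. If $T\in I_j$, then $S(z,t_i)=z\mathbb 1\{i<j\}$.

Arrange the intervals in consecutive groups of $w$, and process $w'$ consecutive groups in each of $\ell$ rounds. A round has three blocks.

The first block computes $S(1,t)$ at the $w'+1$ group boundaries. Differences of these are the indicators of the groups. By taking linear combinations, the block writes into $2w+1$ scratch registers the values $z_1,\dots,z_w$ and breakpoints $u_0,\dots,u_w$ of the group containing $T$. It writes zeros if that group belongs to another round.

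The second block adds $\sum_{k=1}^w\{S(z_k,u_{k-1})-S(z_k,u_k)\}$ to the initially empty working register, using $4w$ units. This sum is $v_j$ in the round containing $I_j$ and is zero otherwise. The third block erases the scratch registers. After the last round, we broadcast the query's value. ∎

### B.2 Hashing with the Context

Let $K:=n^{1/5}$. Define three continuous piecewise linear functions, each vanishing outside the range described:

- $\mathrm{saw}(u)=u$ on $[0,1]$, and it falls linearly to $0$ on $[1,1+K^{-2}]$;
- $\mathrm{trap}(u)=\min\{u,1,3-u\}$ on $[0,3]$;
- $\mathrm{tent}(u)=3-|u-3|$ on $[0,6]$.

For an offset $e\ge0$, put $e_k:=e+3k/K$. We call $[e_0,e_{2\ell+1})\subset[0,1]$ a *zone*, and the intervals $[e_k,e_{k+1})$ its *cells*. A zone has length $O(n^{-1/5}\log n)$.

Given a *seed* $\theta\in[1/2,1]$ and a constant $q\in[6,n^{1/60}]$, set $\theta_1:=\theta$ and
$$\theta_{t+1}:=\frac12+\frac12\min\Bigl\{1,\ \frac1{2C_XK}\sum_{i=1}^n\mathrm{saw}\bigl(K\theta_t-K^4(T_i-e_{2t-2})\bigr)\Bigr\},\qquad 1\le t<\ell,$$
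$$H(\theta):=\min\Bigl\{K^2,\ \sum_{t=1}^\ell\sum_{i=1}^n\mathrm{trap}\bigl(3K^3\theta_t-K^4(T_i-e_{2t-1})\bigr)\Bigr\},$$
$$y(\theta):=\sum_{i=1}^n\mathrm{tent}\bigl(q\{n(T_i-e_{2\ell})-H(\theta)\}\bigr).$$

Suppose that $\theta$ and $e$ are held in shared working registers. Each sum over $i$ needs one feed-forward layer and one attention layer, with weights at most $n^2$. Hence $y(\theta)$ can be computed in $O(\ell)$ blocks, using these two registers and three scratch registers.

Each sum involves only points in the cell that starts at its own offset. In particular, $H(\theta)$ is determined by the first $2\ell$ cells. Given $H(\theta)$, the value $y(\theta)$ depends only on the points in the *window*
$$e_{2\ell}+n^{-1}\bigl(H(\theta),\,H(\theta)+6/q\bigr),$$
which lies in the last cell. Two seeds have disjoint windows if their values of $H$ differ by more than $1$.

Let $\Theta:=\{1/2+kK^{-\ell/2}:k=0,1,\dots\}\cap[1/2,1]$, so that $|\Theta|\ge n^{\ell/10}/2$.

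**Lemma B.2.** *In the Poisson model, $\mathbb P\bigl(|H(\theta)-H(\theta')|\le1\bigr)\le Cn^{-1/10}$ for all distinct $\theta,\theta'\in\Theta$.*

*Proof.* Write $\delta_t:=|\theta_t-\theta_t'|$. Condition on the cells used before round $t$, and suppose that $\delta_t\le K^{-3}$. The arguments $u_i:=K\theta_t-K^4(T_i-e_{2t-2})$ that lie in $[-1,2]$ form a Poisson process with intensity between $c_XK$ and $C_XK$.

By Markov's and Chebyshev's inequalities, with probability at least $1-C/K$ no $u_i$ is within $K^{-2}$ of $0$ or $1$, and the number $N$ of them in $(0,1)$ belongs to $[c_XK/2,2C_XK]$. Replacing $\theta_t$ by $\theta'_t$ shifts every $u_i$ by $K\delta_t\le K^{-2}$. On this event, both sums therefore involve the same $N$ points, all on the rising part of saw, and both are at most $2C_XK$. Thus
$$\delta_{t+1}=\frac{N\delta_t}{4C_X}\ge\sqrt K\,\delta_t.$$
Since $\delta_1\ge K^{-\ell/2}$, it follows that with probability at least $1-C\ell/K$, we have $\delta_t>K^{-3}$ for some $t\le\ell$.

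Now condition on all the cells used by the saw sums, and fix such a $t$. In round $t$, the two trapezoids have disjoint supports. The number of points under the flat part of the first is Poisson with mean at least $c_XK$. It is independent of all other contributions to the two double sums, and it takes any given value with probability at most $C/\sqrt K$. Hence the double sums differ by at most $1$ with conditional probability at most $C/\sqrt K$.

Finally, each double sum has mean at most $3C_X\ell K$, so it exceeds $K^2$ with probability at most $C\ell/K$. The three error probabilities add up to at most $C/\sqrt K$. ∎

### B.3 A Large Family of Perturbations

Let $\xi:=Y-f_0(U)$, so that $|\xi|\le2M+1$ and $\mathbb E(\xi\mid U)=0$.

**Lemma B.3.** *There is a family $\mathcal G$ of $[0,1]$-valued functions of the prompt, with $\log|\mathcal G|\ge cV$, such that:*

*(i) $\mathbb E[\xi^2\{g(U)-g'(U)\}^2]\ge c$ for distinct $g,g'\in\mathcal G$;*

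*(ii) $(1-a)f^\star\pm aMg\in\mathcal F$ for all $g\in\mathcal G$ and $a\in[0,1]$.*

*Proof.* Take $t_j=j/J$, $e=0$ and $q=6$. For $v\in\Theta^J$, use Lemma B.1 to load the seed $v_j$ when $T_{n+1}\in I_j$, and let $g_v:=1\wedge y$. One more block clips the output column and forms the combination in (ii).

Let $\theta\ne\theta'$ belong to $\Theta$. In the Poisson model, given that their windows are disjoint, we have $y(\theta)\ge1$ and $y(\theta')=0$ with probability at least $(1-e^{-2c_X/3})e^{-C_X}$. By Lemma B.2 and (F4), this event has probability at least some $c_1>0$ in the original model. It is independent of $(X_{n+1},\varepsilon_{n+1})$.

Let $\mathcal J$ be the set of $j$ for which $\mathbb E(\varepsilon_{n+1}^2\mathbb 1\{T_{n+1}\in I_j\})\ge\sigma^2/(4J)$. Since $|\varepsilon_{n+1}|\le1$,
$$\sigma^2\le C_XJ\kappa+\sigma^2/4+C_X|\mathcal J|/J,$$
so $|\mathcal J|\ge\sigma^2J/(2C_X)$.

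Fix the coordinates of $v$ outside $\mathcal J$. A Hamming ball of radius $|\mathcal J|/2$ in $\Theta^{\mathcal J}$ has at most $2^{|\mathcal J|}|\Theta|^{|\mathcal J|/2}$ elements. A greedy choice therefore gives at least $(|\Theta|/4)^{|\mathcal J|/2}\ge e^{cV}$ vectors, any two of which differ in more than $|\mathcal J|/2$ places. Let $\mathcal G$ consist of the corresponding functions $g_v$.

As $\mathbb E(\xi^2\mid U)\ge\mathbb E(\varepsilon_{n+1}^2\mid U)$, the expectation in (i) is at least $c_1|\mathcal J|\sigma^2/(8J)\ge c$. ∎

### B.4 Memorising the Pretraining Labels

We store the labels by searching for a seed that reproduces them. This random coding idea was used for interpolation by Manoj and Srebro (2023). The resulting structure serves the same purpose as a Bloomier filter (Chazelle et al., 2004). Let $q_0:=\max\{6,(6C_X)^2,e^{C_X}/c_X\}$.

**Lemma B.4.** *Let $1\le k\le\log^3n$, $q_0\le q\le n^{(1\wedge(\ell/k))/60}$ and $z_1,\dots,z_k\in[-1,1]$. Fix a zone, and let $y_1,\dots,y_k$ be the hash functions given by $k$ independent contexts in the Poisson model. With probability at least $1-n^{-1/30}$, some $\theta\in\Theta$ satisfies*
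$$|y_\gamma(\theta)-2-z_\gamma|\le1/q\qquad\text{for all }\gamma\in[k].$$

*Proof.* Let $E_{\gamma\theta}$ be the displayed event for a single $\gamma$. Let $p_{\gamma\theta}$ be its conditional probability given the first $2\ell$ cells. The event occurs if the window contains exactly one point and the argument of tent at that point lies in $[2+z_\gamma-1/q,\,2+z_\gamma]$. Hence
$$p_{\gamma\theta}\ge c_Xe^{-C_X}q^{-2}\ge q^{-3}.$$

Put $W_{\gamma\theta}:=\mathbb 1_{E_{\gamma\theta}}/p_{\gamma\theta}$. This variable has conditional mean $1$ and is at most $q^3$. For seeds with disjoint windows, these variables are conditionally independent. Lemma B.2 therefore gives
$$\mathbb E(W_{\gamma\theta}W_{\gamma\theta'})\le1+Cq^3n^{-1/10}\le1+Cn^{-1/20}\qquad\text{for }\theta\ne\theta'.$$
Thus $W:=|\Theta|^{-1}\sum_\theta\prod_\gamma W_{\gamma\theta}$ has mean $1$, and
$$\mathbb P(W=0)\le\mathrm{Var}(W)\le\frac{q^{3k}}{|\Theta|}+(1+Cn^{-1/20})^k-1\le n^{-1/30}.$$
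The last step uses $q^{3k}\le n^{\ell/20}$. ∎

**Proposition B.5.** *There is a constant $\rho_0\ge1$ such that if $\rho\ge\rho_0$, then with probability at least $1-C/n$, some $f\in\mathcal F$ satisfies*
$$\Delta(f)\le C(e^{-c\rho}+1/n),\qquad\mathcal E(f)\le\mathcal A+C(e^{-c\rho}+1/n).$$

*Proof.* Put $k:=\lceil\Gamma/J\rceil$ and $q:=n^{(1\wedge(\ell/k))/60}$. Since $\Gamma\le V$, we have $k=O(\log^2n)$. Either $k=1$ or $k\le2\Gamma/J$, so
$$q^{60}\ge n\wedge e^{c\rho}.\tag{3}$$
In particular, $q\ge q_0$ when $\rho_0$ is large enough.

**Choice of intervals.** Order the first coordinates of the pretraining queries. For $j\in[J]$, let $t_j$ be the $(jk)$th of them if $jk<\Gamma$, and let $t_j:=1$ otherwise. With probability at least $1-C\Gamma^2\kappa\ge1-1/n$, these coordinates are more than $\kappa$ from each other and from $0$. Each of them then lies in some $I_j$, and each $I_j$ contains at most $k$ of them. Condition on the queries and labels. The context covariates are independent of these.

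**Choice of seeds.** We use $120$ stages and give each stage $\lceil30(A+2)\rceil$ zones, with all zones disjoint. Fix $j$ and consider the sequences whose queries lie in $I_j$. Their initial targets are $z_{\gamma,1}:=\mathrm{clip}(Y^{(\gamma)})/M$. At stage $s$, we look for one of its zones and a seed whose outputs $y_{\gamma,s}$ satisfy $|y_{\gamma,s}-2-z_{\gamma,s}|\le1/q$ for all these $\gamma$. We then set
$$z_{\gamma,s+1}:=q(z_{\gamma,s}+2-y_{\gamma,s})\in[-1,1].$$

In the Poisson model, the zones of stage $s$ are independent of each other and of the targets for that stage. By Lemma B.4, some stage fails with probability at most $120n^{-A-2}$. The union of all the zones has probability $\pi=O(n^{-1/5}\log n)$. Returning to the original model for these $k$ contexts multiplies the bound by at most $(1-\pi)^{-k}\le2$. A union bound over $j\le J\le n^A$ shows that all searches succeed with probability at least $1-1/n$.

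On this event, $y_{\gamma,s}\ge1/2$ for all $\gamma$ and $s$, and telescoping gives
$$\Bigl|z_{\gamma,1}-\sum_{s=1}^{120}q^{1-s}(y_{\gamma,s}-2)\Bigr|\le q^{-120}.\tag{4}$$
For intervals that contain no query, choose any seed and any zone of each stage.

**The transformer.** At each stage, use Lemma B.1 twice to load the seed and the offset, and then compute the hash $y_s$. The other two working registers accumulate
$$F:=M\sum_sq^{1-s}(y_s-2),\qquad G:=\min_s(1\wedge2y_s).$$
Finally, replace the output column $o$ by $o+G(F-o)$, which is possible because $G$ is shared. Call the resulting predictor $f$.

On every pretraining prompt, $G=1$. By (4), $f$ is then within $Mq^{-120}$ of $\mathrm{clip}(Y^{(\gamma)})$, the best prediction in $[-M,M]$. Hence $\Delta(f)\le Cq^{-120}$.

**A fresh prompt.** We have $f=f^\star$ whenever $G=0$. The query misses $\bigcup_jI_j$ with probability at most $C_XJ\kappa\le1/n$. Otherwise, $G>0$ requires distinct context points $T_{i_1},\dots,T_{i_{120}}$ to lie in the respective windows.

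Such points lie in the last cells of their zones, so deleting them does not move any window. For each fixed tuple of indices, we may therefore compute the windows from the other points and condition on those points. Each window has length $6/(qn)$. A union bound over tuples gives probability at most
$$n^{120}\Bigl(\frac{6C_X}{qn}\Bigr)^{120}\le q^{-60}.$$
Thus $\mathcal E(f)\le\mathcal A+4M^2(q^{-60}+1/n)$, and (3) completes the proof. ∎

## Appendix C: Covering Numbers of Transformers

The next lemma follows the layer-by-layer method of Bartlett et al. (1998). It does not require (2).

**Lemma C.1.** *For $N\ge1$ and $\delta\in(0,1]$,*
$$\log\mathcal N(N,\delta)\le CPL\{L+\log(nNd_{\rm ffn}/\delta)\}.$$

*Proof.* Fix $N$ prompts. We refine a partition of the parameter space, one block at a time. On each part, every entry after block $j$ will be a polynomial in the parameters of degree at most $k_j$, starting from $k_0=0$.

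The attention layer of block $j$ raises the degree to at most $3k_{j-1}+3$. Split each part according to the signs of the $N(n+1)d_{\rm ffn}$ inputs to the hidden units. On each new part, the output is polynomial with $k_j=3k_{j-1}+5\le3^{j+1}$. By (F1), this step multiplies the number of parts by at most $\{8e\,3^{L+1}N(n+1)d_{\rm ffn}\}^P$.

After the last block, compare each of the $N$ unclipped outputs with a grid on $[-M,M]$. Take a grid that contains both endpoints, has spacing at most $\delta$ and has at most $2M/\delta+2$ points. This multiplies the number of parts by at most $\{8e\,3^{L+1}N(2M/\delta+2)\}^P$. Within each final part, the predictions differ by at most $\delta$. Taking logarithms gives the result. ∎

*Proof of Proposition 3.3.* Let $\theta\in[0,1]$. The first block erases the output column, writes $M(T_i-\theta)$ in one spare register and writes $2$ in another. Each of the next $L-2$ attention layers maps the shared value $z$ in the latter register to $z+(n+1)z^3$. This produces an integer $\Lambda\ge2^{3^{L-2}}$ that does not depend on $\theta$.

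The last attention layer multiplies the two registers and adds the product to the output column. Hence $\mathcal F$ contains
$$f_\theta(U):=\mathrm{clip}\{M\Lambda(T_{n+1}-\theta)\}.$$
Take $\theta<\theta'$ in $\{0,1/\Lambda,\dots,1\}$. At $T_{n+1}=\theta'$, we have $f_\theta=M$ and $f_{\theta'}=0$. No ball of radius $M/3$ contains two of these $\Lambda+1$ functions. ∎

## Appendix D: Fitting the Noise

Put $\tau:=1\wedge\rho$, so that $\Gamma\tau=V\wedge\Gamma$. We write $\langle\cdot,\cdot\rangle_\Gamma$ and $\|\cdot\|_\Gamma$ for the inner product and norm given by averaging over the pretraining data.

**Lemma D.1.** *There exists $c_*\in(0,1]$ such that if $\mathcal A\le c_*\tau/2$, then with probability at least $1-Ce^{-c\Gamma\tau}$,*
$$\min_{f\in\mathcal F}\hat R_\Gamma(f)\le\hat R_\Gamma(f_0)-2c_*\tau.$$

*Proof.* We may assume that $\Gamma\tau$ exceeds a large constant, since otherwise the probability bound is trivial. For a sufficiently small $c_2>0$, Lemma B.3 provides $\mathcal G_0\subseteq\mathcal G$ with $c_2\Gamma\tau\le\log|\mathcal G_0|\le2c_2\Gamma\tau$.

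By Lemma B.3(i) and Hoeffding's inequality, a given pair of the vectors $\bigl(\xi^{(\gamma)}g(U^{(\gamma)})\bigr)_{\gamma\in[\Gamma]}$ is at Euclidean distance at least $c\sqrt\Gamma$, except with probability $e^{-c\Gamma}$. There are at most $e^{4c_2\Gamma}$ pairs from $\mathcal G_0$. For small $c_2$, all of them are therefore separated with probability at least $1/2$.

Each $\xi g(U)$ has mean zero. With $\zeta$ a vector of independent random signs, symmetrisation and (F2) give
$$\mathbb E\max_{g\in\mathcal G_0}|\langle\xi,g\rangle_\Gamma|\ge\frac12\,\mathbb E\max_{g\in\mathcal G_0}|\langle\zeta\xi,g\rangle_\Gamma|\ge2c_3\sqrt\tau$$
for some $c_3\in(0,1\wedge M]$. Set $c_*:=c_3^2/128$ and $h:=f^\star-f_0$. With probability at least $1-Ce^{-c\Gamma\tau}$,
$$\max_{g\in\mathcal G_0}|\langle\xi,g\rangle_\Gamma|\ge c_3\sqrt\tau,\qquad|\langle\xi,f^\star\rangle_\Gamma|\le\frac{Mc_3\sqrt\tau}2,\qquad2\|h\|_\Gamma^2-2\langle\xi,h\rangle_\Gamma\le2c_*\tau.$$
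These bounds follow from the inequalities of McDiarmid, Hoeffding and Bernstein respectively. For the last, the summands are bounded, with mean $2\mathcal A\le c_*\tau$ and variance at most $C\mathcal A$.

Choose $g\in\mathcal G_0$ and a sign so that $\pm\langle\xi,g\rangle_\Gamma\ge c_3\sqrt\tau$. Let $a:=c_3\sqrt\tau/(16M)$ and $f:=(1-a)f^\star\pm aMg\in\mathcal F$. Since $f-f_0=h+a(\pm Mg-f^\star)$,
$$\begin{aligned}\hat R_\Gamma(f)-\hat R_\Gamma(f_0)&=\|f-f_0\|_\Gamma^2-2\langle\xi,f-f_0\rangle_\Gamma\\&\le2c_*\tau+8M^2a^2-aMc_3\sqrt\tau=-2c_*\tau.\qquad∎\end{aligned}$$

The next lemma shows what such a gain costs in population risk. To keep the factor $\log(t/\eta)$, we use a ghost sample much larger than the original sample, as in Devroye (1982).

**Lemma D.2.** *Let $b:=(2M+1)^2$, $0<8\eta\le t\le1$ and $N:=\lceil\Gamma/\eta^2\rceil$. The probability that some $f\in\mathcal F$ satisfies both $\mathcal E(f)\le\eta$ and $\hat R_\Gamma(f)\le\hat R_\Gamma(f_0)-t$ is at most*
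$$2\,\mathcal N\Bigl(N,\frac{t}{4\sqrt b}\Bigr)\exp\Bigl\{-\Gamma t\Bigl(\frac1{2b}\log\frac t{8\eta}-1\Bigr)\Bigr\}.$$

*Proof.* Let $\psi_f:=\{Y-f_0(U)\}^2-\{Y-f(U)\}^2$. Then
$$|\psi_f|\le b,\qquad\mathbb E\psi_f\le0,\qquad\mathbb E\psi_f^2\le4b\,\mathcal E(f),\qquad|\psi_f-\psi_{f'}|\le2\sqrt b\,|f-f'|.$$
Define $\lambda\ge0$ by $e^{\lambda b}=t/(8\eta)$. For $u\le b$, we have $e^{\lambda u}\le1+\lambda u+u^2e^{\lambda b}/b^2$. As $b\ge1$, it follows that
$$\mathbb Ee^{\lambda\psi_f}\le1+t/2\qquad\text{whenever }\mathcal E(f)\le\eta.\tag{5}$$

Extend the pretraining data to $N$ i.i.d. sequences. Let $E$ be the event in the statement. Let $E'$ be the event that some $f\in\mathcal F$ satisfies
$$\sum_{\gamma=1}^\Gamma\psi_f^{(\gamma)}\ge\Gamma t\qquad\text{and}\qquad\frac1N\sum_{\gamma=1}^Ne^{\lambda\psi_f^{(\gamma)}}\le1+t.\tag{6}$$

Condition on the first $\Gamma$ sequences, suppose that $E$ occurs, and fix a function $f$ witnessing it. The first $\Gamma$ terms contribute at most $\Gamma e^{\lambda b}/N\le t/4$ to the average in (6). The remaining contribution has mean at most $1+t/2$ by (5), and variance at most $e^{2\lambda b}/N\le t^2/64$. By Chebyshev's inequality, (6) holds with conditional probability at least $3/4$. Thus $\mathbb P(E)\le2\,\mathbb P(E')$.

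Next, condition on the unordered collection of all $N$ sequences. This determines the set $\mathcal F_1$ of functions satisfying the second condition in (6). Choose at most $\mathcal N(N,t/(4\sqrt b))$ representatives in $\mathcal F_1$, so that every member is within $t/(4\sqrt b)$ of one of them on all $N$ prompts. On $E'$, some representative satisfies $\sum_{\gamma\le\Gamma}\psi_f^{(\gamma)}\ge\Gamma t/2$.

The first $\Gamma$ sequences now form a sample without replacement. By Maclaurin's inequality, the expected product of $\Gamma$ non-negative numbers sampled in this way is at most the $\Gamma$th power of the population mean. Each representative therefore satisfies
$$\mathbb E\prod_{\gamma=1}^\Gamma e^{\lambda\psi_f^{(\gamma)}}\le(1+t)^\Gamma\le e^{\Gamma t}$$
under the conditional law. Markov's inequality and a union bound complete the proof. ∎

## Appendix E: Proofs of Main Results

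*Proof of Theorem 3.1.* (a) We prove a version without the restriction $\Gamma\le n^A$. Let $s:=C_1PL\log(n\Gamma)/\Gamma$, with $C_1$ large. Lemma C.1 gives $\log\mathcal N(\Gamma,1/\Gamma)\le CPL\log(n\Gamma)$. By (F3), with probability at least $1-1/(2n\Gamma)$, every $f\in\mathcal F$ satisfies
$$\mathcal E(f)\le2\{\hat R_\Gamma(f)-\hat R_\Gamma(f_0)\}+s.$$
Bernstein's inequality gives $\hat R_\Gamma(f^\star)-\hat R_\Gamma(f_0)\le2\mathcal A+s$ with the same probability. Also $\hat R_\Gamma(f)\le\hat R_\Gamma(f^\star)+\Delta(f)$. Hence, with probability at least $1-1/(n\Gamma)$,
$$\mathcal E(f)\le2\Delta(f)+4\mathcal A+\frac{3C_1PL\log(n\Gamma)}{\Gamma}\qquad\text{for all }f\in\mathcal F.\tag{7}$$
When $\Gamma\le n^A$, the last term is at most $C\rho$.

(b) Take $c\le c_*/2$ and $t:=c_*\tau$. On the event in Lemma D.1, every $f$ with $\Delta(f)\le c\tau$ satisfies $\hat R_\Gamma(f)\le\hat R_\Gamma(f_0)-t$.

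By Lemma C.1, there is a constant $C_2$ such that the covering number in Lemma D.2 is at most $e^{C_2V}$ for every $\eta\ge n^{-A-2}$. Put $\eta:=c\rho e^{-C\rho}$. Since $\rho/\tau=1\vee\rho\le e^\rho$,
$$\log\frac t{8\eta}\ge\log\frac{c_*}{8c}+(C-1)\rho.$$
We may therefore choose $c$ small and $C$ large so that
$$\frac1{2b}\log\frac t{8\eta}-1\ge\frac{C_2+1}{c_*}\,(1\vee\rho)\qquad\text{for all }\rho>0.$$
The assumption $\Gamma\ge CPL$ gives $e^{-C\rho}\ge1/n$. As $\rho\ge n^{-A}$, we have $\eta\ge n^{-A-2}$ for large $n$, as required.

Now $\Gamma t(1\vee\rho)=c_*V$, so the event in Lemma D.2 has probability at most $2e^{-V}$. Outside it, all the functions considered above satisfy $\mathcal E(f)>\eta$.

(c) If $\rho\ge\rho_0$, apply Proposition B.5. Otherwise, apply part (a) to $\hat f_\Gamma$ and use $\rho\le e^{c\rho_0}\rho e^{-c\rho}$. ∎

*Proof of Theorem 3.2.* Here constants may also depend on $d,\alpha$ and $C_0$. Since $D\ge d+1\ge2$, the widths in (1) satisfy $11\le d_{\rm e}\le4D+3$ and $d_{\rm ffn}\ge90(D+1)\ge4d_{\rm e}$. Thus (2) holds with $A=2C_0$, for large $n$ and $\Gamma\le n$. Moreover,
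$$PL=\Theta(\log^2n),\qquad\rho=\Theta(\log^3n/\Gamma).$$
Theorem 2.1 and the inequalities $\sigma^2\le R(f_0)\le R(f_{\rm TF})$ give
$$\mathcal A=O(n^{-r}),\qquad\mathcal E(f)\le R(f)-\sigma^2\le\mathcal E(f)+O(n^{-r}).$$

(a) Here $\rho=O(1)$. By taking $c$ small, we can make $n^r\rho$ exceed any given constant. Parts (a) and (b) of Theorem 3.1 then apply to every near-minimiser and give the two bounds.

(b) Here $n^r\rho\to\infty$ and $\rho=o(\log n)$, so Theorem 3.1(b) applies to every near-minimiser. The quantity $n^r\rho e^{-C\rho}$ is at least $e^{-C}n^r\rho$ when $\rho\le1$, and at least $n^{r-o(1)}$ when $\rho\ge1$. It therefore tends to infinity.

(c) The last term in (7) decreases with $\Gamma$ and is $O(n^{-r})$ when $\Gamma=\Omega(n^r\log^3n)$. This proves the first claim. Since $\mathcal E(f)\le4M^2$ on $\mathcal F$, the exceptional event adds at most $4M^2/(n\Gamma)$ to the expectation.

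(d) For small enough $c$, the ratio $\rho/\log n$ exceeds any given constant. Theorem 3.1(c) then provides $f\in\mathcal F$ with $\Delta(f)=O(1/n)$ and $\mathcal E(f)=O(n^{-r})$. As $r<1$, this function is a near-minimiser for large $n$. ∎
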